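# Recall Time and Maximal Dynamic Capacity in Higher-Order Neural Networks

Claude

*Autonomous unpublished manuscript*

We ask how many random memories a network of $n$ polynomial threshold units of fixed degree $d$ can recall exactly when its weights are chosen in the best possible way. Updates are synchronous, and probes contain independent errors of fixed rate $0<\rho<1/2$. For recall in one step the capacity has the sharp value
$$\frac{(1-2\rho)^{2d}}{1-(1-2\rho)^{2d}}\cdot\frac{n^d}{2\,d!\log n},$$
so that no algorithm escapes the logarithmic loss of the outer-product algorithm. For recall in $T$ steps the capacity is $O(n^d(T+\log n))$. It is of exact order $Tn^d$ for $\log n\le T\le n^{1/11}$ when asymmetric real weights, self-connections, and lower-order terms are allowed.

## 1. INTRODUCTION

### 1.1. *Overview*

A recurrent threshold network serves as an associative memory if its dynamics carry a corrupted copy of each stored vector back to that vector. For linear units with outer-product weights, McEliece *et al.* (1987) showed that of the order of $n/\log n$ random memories can be recalled exactly in one synchronous step. For units of degree $d$ and a fraction $\rho$ of errors, Venkatesh and Baldi (1991b) proved lower capacities of order $(1-2\rho)^{2d}n^d/\log n$. They compared this with the maximal fixed point capacity, of order $n^d$ (Cover, 1965; Gardner, 1988; Venkatesh and Baldi, 1991a), and regarded the logarithm as the cost of a simple algorithm. They left open both upper capacities and the effect of allowing several steps.

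We pose these two questions for all algorithms at once. For fixed degree, synchronous operation, and independent probe errors of a fixed positive rate, we prove the following.

*The logarithm is forced by one-step recall. No choice of weights stores more than of the order of $n^d/\log n$ memories. The sharp constant and the best error exponent are attained by the outer-product algorithm with a single correction.*

*Capacity is proportional to recall time. For $\log n\le T\le n^{1/11}$, the best network with unrestricted real weights recalls of the order of $Tn^d$ memories in $T$ steps.*

The second result exceeds Cover's bound on fixed points, which concerns neurons that do not see their own state. Self-connections make fixed points easy to obtain (Folli *et al.*, 2017), but they do not by themselves give basins of attraction (Rocchi *et al.*, 2017).

The closest earlier work on one-step recall concerns $d=1$. Dembo (1989) proved direct attraction for spectral algorithms at loads of order $n/\log n$. Kepler and Abbott (1988) and Wong and Sherrington (1990) studied the first step of optimized networks by the replica method. Barnfield *et al.* (2026) found a sharp logarithmic threshold over all weights in a different model, a linear memory with noiseless keys and winner-take-all output. We know of no earlier logarithmic upper bound for arbitrary threshold networks, and of no earlier matching bounds in terms of $T$, even for $d=1$. Borrowed techniques are credited where they are used.

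*Notation.* We write $\mathbb B=\{-1,1\}$ and $x_I=\prod_{j\in I}x_j$. The parameters $d\ge1$ and $0<\rho<1/2$ are fixed, constants may depend on them, and $n$ is large. Set
$$q=1-2\rho,\qquad \kappa=1-q^{2d},\qquad N=\binom{n-1}{d},\qquad D=\sum_{k\le d}\binom nk .$$
Functions on $\mathbb B^n$ are identified with multilinear polynomials. For polynomials, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to coefficient vectors. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every fixed power of $1/n$. Polynomially many such events, with uniform bounds, hold together w.o.p. If an event concerning the memories and a probe holds w.o.p., then by Markov's inequality its conditional probability given the memories is overwhelming, w.o.p.

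*Organization.* Section 2 gives the corrected algorithm. Section 3 states the one-step theorem, which is proved in Sections 4 and 5. Section 6 states the multiple-step theorem and proves its upper bound, and Section 7 gives the matching construction. Technical lemmas on polynomials are collected in the Appendix.

### 1.2. *Higher-Order Networks*

**Definition 1.1.** A *network of degree $d$* is a map $\Phi:\mathbb B^n\to\mathbb B^n$ with $\Phi(x)_i=\operatorname{sgn}F_i(x)$, where each *field* $F_i$ is a real polynomial of degree at most $d$. A vanishing field reverses $x_i$.

This includes the synchronous networks of Venkatesh and Baldi, since a margin $\mathcal B$ amounts to subtracting $\mathcal Bx_i$ from $F_i$. It also allows lower-order terms. Subtracting a further small multiple of $x_i$ removes all zeros of $F_i$ without changing $\Phi$. In the upper bounds we therefore assume that the fields never vanish.

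### 1.3. *Maximal Dynamic Capacity*

The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$. A *probe* of $u$ is obtained by reversing each component independently with probability $\rho$. We denote its law by $\mathbf P_u$, and write $\mathbf P_\alpha$ when $u=u^\alpha$. (Venkatesh and Baldi draw the probe uniformly from a Hamming ball.)

**Definition 1.2.** The *optimal $T$-step error* of the memories is
$$e_T=\min_\Phi\ \max_\alpha\ \mathbf P_\alpha\{\Phi^T(x)\ne u^\alpha\},$$
where $\Phi$ ranges over the networks of degree $d$ that fix every memory. A sequence $C_n$ is the *maximal $T$-step capacity* if, for every $\delta>0$:

(a) $e_T\to0$ in probability when $m\le(1-\delta)C_n$;

(b) $e_T$ exceeds a positive constant with probability tending to one when $m\ge(1+\delta)C_n$.

Deleting memories cannot increase $e_T$. Our upper bounds on capacity do not use the fixed point requirement.

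## 2. A CORRECTED OUTER-PRODUCT ALGORITHM

For neuron $i$ let
$$k_i(u,x)=\frac1N\sum_{|I|=d,\ i\notin I}u_Ix_I .$$
The zero-diagonal outer-product algorithm has field $\sum_\beta u_i^\beta k_i(u^\beta,x)$. We subtract from each coefficient the crosstalk that this field produces at the corresponding memory:
$$F_i(x)=\sum_\beta\Big(u_i^\beta-\sum_{\nu\ne\beta}u_i^\nu k_i(u^\nu,u^\beta)\Big)k_i(u^\beta,x).\tag{1}$$
This is the first correction in the series for the pseudo-inverse rule (Personnaz *et al.*, 1985). For $d=1$ it is close to the rule of Storkey (1997). The network is homogeneous and zero-diagonal, and it does not depend on $\rho$.

## 3. ONE-STEP CAPACITY

### 3.1. *The Main Result*

Put
$$C_n=\frac{q^{2d}}{1-q^{2d}}\cdot\frac{n^d}{2\,d!\log n}.$$

**Theorem 3.1.** *Let $m\sim C_n/\lambda$ for a fixed $\lambda>0$. With probability tending to one:*

1. *If $\lambda>1$, then $e_1=n^{1-\lambda+o(1)}$, and the network* (1) *attains this exponent.*
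2. *If $\lambda<1$, then $e_1\ge c_*$, where $c_*>0$ depends only on $d$ and $\rho$.*

**Corollary 3.2.** *The maximal one-step capacity is $C_n$.*

*Remark.* The theorem places no restriction on how the weights are computed, on their precision, or on diagonal terms and margins.

### 3.2. *Outline of the Proof*

Through Section 5 we assume $m\sim C_n/\lambda$, and we set
$$\theta=q^d\sqrt{N/(\kappa m)},\qquad\text{so that}\qquad\theta^2\sim2\lambda\log n .$$
The network (1) has nearly Gaussian noise and signal-to-noise ratio $\theta$, which gives its error exponent.

An arbitrary polynomial need not have Gaussian noise, and different neurons might be made to fail together. We show that at most memories the noise of any field is a multiple of the outer-product noise plus a nearly independent remainder. The average signal determines the multiple. Outer-product noises of different neurons are nearly independent, so a second moment argument produces an error.

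## 4. OUTER-PRODUCT NOISE

### 4.1. *Flat Forms and Regular States*

A *form* is a polynomial $H=\sum_{|I|=d}h_Ix_I$. For $1\le r<d$ consider the matrix $(h_{S\cup S'})_{|S|=r,\,|S'|=d-r}$, with entry zero when $S$ meets $S'$. Let $\Delta(H)$ be the largest of the norms of these matrices and the numbers $|h_I|$. Call $H$ *flat* if $\|H\|\le2$ and $\Delta(H)\le n^{-2/5}$.

Given $H$ and $u$, define
$$V_j(x)=(1-q^2)\int_0^1(\partial_jH)\big(tx+(1-t)qu\big)\,dt,\qquad \Gamma_Hf=\sum_jV_j\,\partial_jf .$$
Then for every function $f$,
$$\mathbf E_u[(H-\mathbf E_uH)f]=\mathbf E_u\,\Gamma_Hf.\tag{2}$$
To see this, put $z=x-qu$ and expand $H$ and $f$ in the orthogonal monomials $z_S$. On a pair $z_S,z_{S'}$ both sides equal $(1-q^2)^{|S|}$ if $S=S'\ne\emptyset$, and both vanish otherwise. This integration by parts is familiar from Stein's method (Nourdin *et al.*, 2010). Its use below is guided by the asymptotic independence criterion of Nourdin and Rosiński (2014).

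**Definition 4.1.** Let $\eta=1/(100d)$, and let $\chi>0$ be the constant of Lemma A.3. Let $A$ have degree at most $d$, with homogeneous parts $A^{(k)}$. The pair $(H,A)$ is *regular at $u$* if, with $\mathbf P_u$-probability at least $1-e^{-n^\chi}$,
$$|\Gamma_HA-\kappa\langle H,A\rangle|\le n^{-1/3},\qquad |V_j|,\ |\partial_jH|\le n^{-1/3}\quad\text{for all }j,\tag{3}$$
$$\sum_j(\partial_jA)^2\le n^\eta,\qquad |A^{(k)}(x)|\le n^\eta\|A^{(k)}\|\quad\text{for all }k.\tag{4}$$

### 4.2. *The Outer-Product Forms*

Let $H_i=\sqrt{N/m}\sum_\beta u_i^\beta k_i(u^\beta,\cdot)$, and let $H_i^\alpha$ be the same expression without the term $\beta=\alpha$. A *grid polynomial* has degree at most $d$, norm at most 2, and coefficients in $n^{-d-2}\mathbb Z$.

**Lemma 4.2.** *W.o.p. the following hold for all $i,j,\alpha$.*

(a) *$H_i$ and $H_i^\alpha$ are flat, and $\langle H_i^\alpha,H_j^\alpha\rangle=\mathbf 1\{i=j\}+O(n^{-0.45})$.*

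(b) *$(H_i^\alpha,H_j^\alpha)$ is regular at $u^\alpha$.*

(c) *For every grid polynomial $A$, the pair $(H_i,A)$ is regular at all but $m/\log n$ memories.*

(d) $\sum_{|I|<d,\ i\notin I}\big(m^{-1}\sum_\beta u_i^\beta u_I^\beta\big)^2\le n^{-0.9}$.

*Proof.* Let $U$ be the $N\times m$ matrix $(u_I^\beta)$, where $|I|=d$ and $i\notin I$. It is independent of $y=(u_i^\beta)_\beta$. The matrix $UU^{\mathsf T}/N$ is a sum of independent rank one projections, and its mean is $m/N$ times the identity. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability that its norm exceeds $\tau$ by $N(em/(N\tau))^\tau$. Hence w.o.p.
$$\|U\|^2\le N\tau,\qquad \tau=\log n/\sqrt{\log\log n}.\tag{5}$$

The coefficient vector of $H_i$ is $Uy/\sqrt{mN}$, and that of $H_i^\alpha$ is obtained by deleting a column. For $j\ne i$, the coefficients of $H_j^\alpha$ that enter $\langle H_i^\alpha,H_j^\alpha\rangle$ do not involve $y$. Thus Lemma A.2 gives (a). Part (b) follows from Lemma A.3, because both forms are independent of $u^\alpha$.

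For (c), fix a flat $H$ and a grid polynomial $A$. By Lemma A.3, the probability of more than $m/\log n$ irregular memories is at most $2^m\exp(-n^\chi m/\log n)$. There are only $\exp(O(n^d\log n))$ grid polynomials and possible values of $H_i$, so a union bound applies.

In (d) there are $O(n^{d-1})$ terms. By Hoeffding's inequality each is at most $(\log n)^2/m$ w.o.p. ■

Define
$$Q_{i\alpha}=u_i^\alpha\,(H_i^\alpha-\mathbf E_\alpha H_i^\alpha)/\sqrt\kappa .$$
By (2) and parts (a) and (b), Lemma A.4 applies to $Q_{i\alpha}$ with $\Gamma=u_i^\alpha\Gamma_{H_i^\alpha}/\sqrt\kappa$ and $R=0$. In particular,
$$\mathbf P_\alpha\{|Q_{i\alpha}|\ge t\}=O(e^{-t^2/2}),\qquad 0\le t\le\log n.\tag{6}$$

### 4.3. *Performance of the Corrected Algorithm*

*Proof of Theorem 3.1 (upper bound on $e_1$).* Fix $i$ and $\alpha$, write $k=k_i$, and put $X=\sqrt{m/N}\,H_i^\alpha$. Separating the terms of (1) that involve $u^\alpha$ gives
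$$F_i(x)=\big(u_i^\alpha-X(u^\alpha)\big)k(u^\alpha,x)+X(x)-J(x)-u_i^\alpha S(x),\tag{7}$$
where
$$J(x)=\sum_{\beta\ne\alpha}\ \sum_{\nu\ne\alpha,\beta}u_i^\nu k(u^\nu,u^\beta)k(u^\beta,x),\qquad S(x)=\sum_{\beta\ne\alpha}k(u^\alpha,u^\beta)k(u^\beta,x).$$
Let $x$ be either $u^\alpha$ or a probe of it. In both cases $x$ is uniform and independent of the other memories. We show that $S(x)$ and $J(x)$ are $o(1)$ w.o.p.

Given $x$, the variables $k(u^\beta,x)^2$, $\beta\ne\alpha$, are independent, with mean $1/N$ and variance $O(N^{-2})$. By Lemma A.1, w.o.p.
$$\sum_{\beta\ne\alpha}k(u^\beta,x)^2\le2m/N.\tag{8}$$
The Cauchy–Schwarz inequality now gives $|S(x)|\le2m/N=o(1)$.

Delete memory $\alpha$ from $U$ and $y$, and put $E=U^{\mathsf T}U/N-\mathrm{Id}$. The coefficient vector of $J$ is $\Psi y$ with $\Psi=UE/N$. Applying (8) at every memory gives $\|E\|_F^2\le2m^2/N$. Together with (5), this yields
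$$\|\Psi\|\le\tau^{3/2}/\sqrt N,\qquad\|\Psi\|_F\le\sqrt{2\tau}\,m/N .$$
By Lemma A.2, w.o.p. $\Delta(J)\le n^{-0.45}$ and $\|J\|=O((\log n)^{-1/2}(\log\log n)^{-1/4})$.

If $\|J\|\le n^{-0.05}$, then $J(x)=o(1)$ w.o.p. by Lemma A.1. Otherwise $J/\|J\|$ is flat, and Lemmas A.3 and A.4 with $q=0$ give it a tail bound like (6) under the uniform law. Taking $t=(\log n)^{1/2}(\log\log n)^{1/8}$ again gives $J(x)=o(1)$ w.o.p.

At $x=u^\alpha$, Eq. (7) now reads $F_i=u_i^\alpha+o(1)$, so all memories are fixed w.o.p. For a probe, $k(u^\alpha,x)$ has mean $q^d$ and variance $O(1/n)$. By Lemma A.1, w.o.p. $k(u^\alpha,x)=q^d+O(n^{-1/3})$ and $|X(u^\alpha)|\le n^{1/10}$. Since $\mathbf E_\alpha X=q^dX(u^\alpha)$, we obtain
$$u_i^\alpha F_i(x)=q^d\big(1+Q_{i\alpha}/\theta+o(1)\big).$$
By (6) and a union bound over $i$, every memory has error at most $ne^{-(1-o(1))\theta^2/2}=n^{1-\lambda+o(1)}$. ■

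## 5. ARBITRARY WEIGHTS

*Proof of Theorem 3.1 (lower bounds on $e_1$).* Fix memories that satisfy Lemma 4.2, and fix any network. Let $e$ be its largest one-step error probability over the memories. Let $c_0$ be the constant of Lemma A.1 for degree $d$. We may assume $e<\rho c_0$.

*Step 1: Removing self-connections.* Write $F_i=A_i+x_iB_i$, with $A_i$ and $B_i$ free of $x_i$. If $u_i^\alpha A_i(x)\le0$, then neuron $i$ errs for at least one value of $x_i$. It therefore errs with probability at least $\rho$ given the other components. In particular $A_i\ne0$.

Scale $A_i$ to norm one and round it to a grid polynomial, again called $A_i$. Rounding changes its values by at most $1/n$. Put
$$s_{i\alpha}=u_i^\alpha\mathbf E_\alpha A_i+1/n,\qquad G_{i\alpha}=u_i^\alpha(A_i-\mathbf E_\alpha A_i).$$
Then
$$G_{i\alpha}\le-s_{i\alpha}\ \Longrightarrow\ \mathbf P_\alpha\{\text{neuron }i\text{ errs}\mid x_j,\ j\ne i\}\ge\rho.\tag{9}$$
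Hence $\mathbf P_\alpha\{G_{i\alpha}\le-s_{i\alpha}\}<c_0$, and Lemma A.1 gives
$$s_{i\alpha}\ge c_0\|G_{i\alpha}\|_2\ge0.\tag{10}$$

*Step 2: The average signal.* Suppose that $(H_i,A_i)$ is regular at $u^\alpha$. Choose $k$ to maximize $n^{2k\eta}\|A_i^{(k)}\|$. Then $\|A_i^{(k)}\|=\Omega(n^{-1/50})$. By (4), the parts of degree above $k$ have $L^2(\mathbf P_\alpha)$-norm $O(n^{-\eta}\|A_i^{(k)}\|)$. The sum of the other parts has $L^2(\mathbf P_\alpha)$-norm at least $(1-q^2)^{k/2}\|A_i^{(k)}\|$, as its top coefficients are unchanged by the substitution $x=qu+z$.

Thus $\|A_i\|_2=\Omega(n^{-1/50})$ under $\mathbf P_\alpha$, and (10) gives $s_{i\alpha}=\Omega(n^{-1/50})$. By Lemma 4.2(c), the average $\bar s_i$ of $s_{i\alpha}$ over $\alpha$ obeys the same bound.

Put $\gamma_i=\sqrt\kappa\,\langle H_i,A_i\rangle$. Since $\mathbf E_\alpha x_I=q^{|I|}u_I^\alpha$, Lemma 4.2(d) gives
$$\bar s_i=q^d\sqrt{N/m}\,\langle H_i,A_i\rangle+O(n^{-0.45})=\theta\gamma_i+O(n^{-0.45}).$$
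Consequently $\bar s_i\sim\theta\gamma_i$ and $\gamma_i\ge n^{-1/40}$.

Fix $0<\delta<1/4$. By Markov's inequality and Lemma 4.2(c), for each $i$ at least $\delta m/2$ memories satisfy
$$(H_i,A_i)\text{ is regular at }u^\alpha\quad\text{and}\quad s_{i\alpha}\le(1+\delta)\theta\gamma_i.\tag{11}$$
So some $\alpha$ satisfies (11) for all $i$ in a set $\mathcal I$ of at least $\delta n/2$ neurons. We fix this $\alpha$, work under $\mathbf P_\alpha$, and drop it from subscripts.

*Step 3: Splitting the noise.* For $i\in\mathcal I$ write
$$G_i=\gamma_i(Q_i+R_i).$$
Then $R_i$ is centered, has degree at most $d$, and is free of $x_i$.

Every partial derivative of $H_i-H_i^\alpha$ is $O(n^{-1}\sqrt{\log n})$ on $[-1,1]^n$. By (4) and Cauchy–Schwarz, replacing $H_i$ by $H_i^\alpha$ therefore changes $\Gamma_{H_i}A_i$ by $o(n^{-1/3})$. Let $\Gamma=u_i^\alpha\Gamma_{H_i^\alpha}/\sqrt\kappa$, and let $V_j$ denote its coefficients. Outside an event of probability $O(e^{-n^\chi})$ we have
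$$\Gamma Q_i=1+O(n^{-1/3}),\qquad\Gamma G_i=\gamma_i+O(n^{-1/3}),$$
and hence
$$\Gamma R_i=O(n^{-1/3+1/40}),\qquad\sum_j|V_j|(\partial_jR_i)^2=O(n^{-1/3+1/20+\eta}).$$
Thus case (a) of Lemma A.4 applies to $(Q_i,R_i)$. By Lemma 4.2(a) and (b), case (b) applies to $(Q_i,Q_j)$ for $j\ne i$.

*Step 4: The second moment.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. By Lemma A.1, $\mathbf E\varphi(R_i)\ge c_0$. Let $k=\lceil(1+4\delta)^2\theta^2/2\rceil$ and $\mu_{2k}=(2k-1)!!$, and set
$$W_i=\mu_{2k}^{-1}\,Q_i^{2k}\,\varphi(R_i)\,\mathbf 1\big\{|Q_i/\sqrt{2k}+1|\le\delta\big\}.$$

Apply Lemma A.4(a) with $\psi=1+\varphi$ and with $\psi=1$, and subtract. This gives $\mathbf E[Q_i^{2k}\varphi(R_i)]\sim\mu_{2k}\mathbf E\varphi(R_i)$. It also shows that, under the law with density proportional to $Q_i^{2k}\varphi(R_i)$, the first, second, and fourth moments of $Q_i/\sqrt{2k}$ tend to $0$, $1$, and $1$. That variable therefore converges in law to a symmetric sign, and
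$$c_0/3\le\mathbf EW_i\le1.$$
By Lemma A.4(b), for $i\ne j$,
$$\mathbf EW_iW_j\le\mu_{2k}^{-2}\,\mathbf E[Q_i^{2k}(1+Q_j^{2k})]\le2.$$
Since $\mu_{2k}\ge(2k/e)^k$, we also have $W_i\le(1+\delta)^{2k}\exp(k)\le n^{\lambda'}$, where $\lambda'=\lambda(1+O(\delta))$.

If $W_i>0$, then $Q_i\le-(1+2\delta)\theta$ and $R_i<1$, so $G_i\le-s_i$ by (11). Let
$$W=\sum_{i\in\mathcal I}W_i\,\mathbf 1\{\text{neuron }i\text{ errs}\}.$$
As $W_i$ is free of $x_i$, Eq. (9) gives $\mathbf EW\ge\rho c_0|\mathcal I|/3$. Therefore
$$e\ge\mathbf P\{W>0\}\ge\frac{(\mathbf EW)^2}{\mathbf EW^2}\ge\frac{(\rho c_0/3)^2}{2+2n^{\lambda'-1}/\delta}.$$
If $\lambda<1$, a small $\delta$ gives $e\ge(\rho c_0)^2/20$. If $\lambda>1$, letting $\delta\to0$ gives $e\ge n^{1-\lambda-o(1)}$. ■

Corollary 3.2 follows from the monotonicity of $e_1$ in $m$.

## 6. MULTIPLE-STEP CAPACITY

### 6.1. *The Main Result*

**Theorem 6.1.** *There are positive constants $c_1=c_1(d)$ and $c_2=c_2(d,\rho)$ with the following properties.*

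1. *If $T\ge1$ and $m\ge c_2n^d(T+\log n)$, then $e_T>1/2$ with probability tending to one.*
2. *If $\log n\le T\le n^{1/11}$ and $m\le c_1Tn^d$, then $e_T\to0$ in probability.*

*Remarks.* The networks in part 2 have no hidden units: all $n$ components of the probe are noisy, and all are restored. They use asymmetric weights of high precision, self-connections, and lower-order terms.

The usual way to bound a recurrent threshold network is to count dichotomies afresh at each step (cf. Koiran and Sontag, 1998). For large $T$ this gives only $O(n^dT\log T)$. To remove the factor $\log T$ we use the fact that the same weights act at every step.

### 6.2. *Counting Trajectories*

The next proof combines inference from a sample (Kane *et al.*, 2017) with bases of maximal volume (Awerbuch and Kleinberg, 2008).

**Lemma 6.2.** *Fix $m$ initial states. As $\Phi$ ranges over the networks of degree $d$, the $m$-tuple of their $T$-step trajectories takes at most $2^B$ values, where $B=O(n\sqrt{mTD}+nD\log n)$.*

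*Proof.* We encode the trajectories in $B$ bits. Let $\phi(x)=(x_I)_{|I|\le d}$, and consider one field $F=\langle w,\phi\rangle$. Replace $w$ by a vertex of the polyhedron
$$\{w':\ \operatorname{sgn}F(x)\,\langle w',\phi(x)\rangle\ge1\text{ for all }x\in\mathbb B^n\}.$$
By Cramer's rule we then have $1\le|F|\le(D+1)!$ on $\mathbb B^n$. So $O(\log n)$ bits in floating point specify a number $\tilde F(y)$ with
$$|\tilde F(y)|\le|F(y)|,\qquad|\tilde F(y)-F(y)|\le|\tilde F(y)|/(4D).$$

Consider the sets of states whose vectors $\phi(y)/|F(y)|$ are linearly independent. Order them by cardinality, then by the volume of the parallelepiped that these vectors span, and then by a fixed tie-breaking rule. For a set of states $S$, let $b(S)$ be its greatest subset in this order.

Say that $S$ *decides* $x$ if $\phi(x)=\sum_{y\in b(S)}c_y\phi(y)$ for some coefficients $c_y$, and
$$\Big|\sum_yc_y\tilde F(y)\Big|>\frac1{4D}\sum_y|c_y\tilde F(y)|.\tag{12}$$
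In that case $F(x)$ has the sign of $\sum_yc_y\tilde F(y)$. The test uses only $b(S)$ and the numbers $\tilde F(y)$.

Suppose that $b(S\cup\{x\})\subseteq S$. Then this set equals $b(S)$, and $\phi(x)$ lies in its span. Exchanging $y$ for $x$ multiplies the volume by $|c_yF(y)/F(x)|$, so this ratio is at most one. The right side of (12) is then at most $|F(x)|/4$, and the left side is at least $3|F(x)|/4$. Hence $S$ decides $x$.

Now list the $mT$ states visited at times $0,\dots,T-1$. Let $S$ consist of $s$ independent uniform draws from the list, and let $x$ be one more draw. Since $|b(S\cup\{x\})|\le D$, symmetry shows that $x$ is undecided with probability at most $D/(s+1)$. Some $S$ therefore leaves at most $nmTD/s$ pairs of a neuron and a list entry undecided.

The code has three parts:

- the sample $S$, in $sn$ bits;
- for each neuron, the subset $b(S)$ and the numbers $\tilde F(y)$, in $s+O(D\log n)$ bits;
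- the undecided outputs, one bit each, in order of occurrence.

A decoder reconstructs the trajectories step by step, reading one more bit whenever the test fails. Take $s=\lceil\sqrt{mTD}\rceil$. ■

*Proof of Theorem 6.1, part 1.* Draw one probe for each memory. If $e_T\le1/2$, an optimal network recalls at least $m/4$ of the memories with probability at least $1/3$. Given the probes, the memories are independent, and each takes any given value with probability at most $(1-\rho)^n$. By Lemma 6.2,
$$\mathbf P\{e_T\le1/2\}\le3\cdot2^B\,2^m(1-\rho)^{nm/4}.$$
Here $B=O(c_2^{-1/2}nm)$, so the bound tends to zero if $c_2$ is large. ■

## 7. NETWORKS WITH CAPACITY PROPORTIONAL TO RECALL TIME

Let $K$ be a power of two with $K=\Omega(\log n)$ and $K\le n^{1/11}$. Let $L=\lfloor n/(10d)\rfloor$. We show that $m\le KL^d/2$ memories can be fixed and recalled in $C_1K$ steps, where $C_1$ depends only on $d$. Taking the largest $K$ with $C_1K\le T$ then proves part 2 of Theorem 6.1.

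The network detects that the probe is not a memory, starts a clock, and identifies the memory. It then reads the memory digit by digit from its weights. This uses analog-to-digital conversion (Tank and Hopfield, 1986) and bit extraction (Bartlett *et al.*, 1998). The main difficulty is that the neurons doing this work must themselves end in their correct states.

We use one symbol for a neuron and its state. We write $[y]=(1+y)/2$, and $\bar Y$ for the mean state of a set $Y$.

### 7.1. *Layout*

Let $M$ be the least power of two with $M\ge K(\log n)^{2d}$. Put $h=16d+20$ and $J_k=\lceil n/(100K^{(k+1)/2})\rceil$. We reserve the following disjoint sets of neurons.

- A *tag* $\mathsf A$ of $\log_2M$ neurons, a *key* $\mathsf B$ of $\lfloor n/2\rfloor$ neurons, and a *clock* $\mathsf Z$ of $M^6$ neurons.
- For each $a\in\mathbb B^{\mathsf A}$, an *alarm* $Y_a$ of $M^3$ neurons and one *team detector* $t_a$. There are also $dL$ *digit detectors*.
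- *Lanes*, each made of $K$ *comparators* and one *bus*. For $1\le k\le h$ there are $J_k$ lanes of level $k$. Each of these has an *offset register* of $\log_2K$ neurons, and a private lane of level 0 called its *loader*. Level 0 also contains two *batches* of $J_1$ lanes each.

The *scratch* of level $k\ge1$ consists of its buses, its offset registers, and the buses of its loaders. Let $\mathsf R$ consist of the clock, the alarms, the team detectors, and the scratch of level $h$. For each $r\in\mathsf R$ and each $a$ we reserve a further block $X_{a,r}$ of $M^3$ *messengers*, and we put
$$\sigma_r=\sum_a\bar X_{a,r}.$$

Since $M\le K^{2d+2}$ and $K\le n^{1/11}$, there are $O(M^{10}+M^4J_h\log K)=o(n)$ messengers. The lanes and their registers use fewer than $n/10$ neurons. The layout therefore fits, and we call the unused neurons *spare*.

The *team* of a memory is its restriction to $\mathsf A$. Its *group* is given by the first $\log_2K$ of these bits. By Chernoff's bound, w.o.p. each team has at most $KL^d/M$ members, so each group has at most $L^d$. Using the tags only, label the members of each group by distinct $d$-tuples of digits in $\{1,\dots,L\}$.

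A *class* is either a team or the set of memories with a given digit in a given position. There is one detector for each class $\mathcal C$. Put
$$f_{\mathcal C}(x)=\binom{|\mathsf B|}{d}^{-1}\sum_{\beta\in\mathcal C}\ \sum_{I\subseteq\mathsf B,\ |I|=d}u_I^\beta x_I .$$

The program will have $O(KM)$ control states $v$: a common initial path, followed by one path for each team $a$, beginning at $v(a)$. Assign to them distinct rows $z^v$ of a Hadamard matrix of order $M^6$, giving the all-ones row to the initial state. Put $s_v(x)=M^{-6}\langle z^v,x_{\mathsf Z}\rangle$.

W.o.p. the following hold for every memory $u^\alpha$ and a probe of it.

**(P1)** Every real function on a group agrees with a polynomial of degree at most $d$ in the key.

**(P2)** $f_{\mathcal C}=\mathbf 1\{\alpha\in\mathcal C\}+o(1)$ at the memory, and $f_{\mathcal C}=q^d\mathbf 1\{\alpha\in\mathcal C\}+o(1)$ at the probe.

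**(P3)** At both points $|s_v|\le M^{-3}\log n$. The sums $\sum_a\bar Y_a$ and $\sigma_r$, with or without any one term, are at most $M^{-1}\log n=o(1/K)$ in absolute value.

For (P1) we use a theorem of Abbe *et al.* (2015), in the form given by Baldi and Vershynin (2019, Theorem 4.1). Write $\binom p{\le d}=\sum_{j\le d}\binom pj$. If
$$s<\binom{p-\log_2\binom p{\le d}-t}{\le d},$$
then $s$ independent uniform points of $\mathbb B^p$ have linearly independent vectors $(x_I)_{|I|\le d}$ with probability at least $1-2^{-t}$. Take $p=|\mathsf B|$, $t=\lfloor n/10\rfloor$, and $s\le L^d$.

For (P2), condition on the tags. A class has at most $n^d/(\log n)^{2d}$ members. The terms $\beta\ne\alpha$ thus form a polynomial of degree $d$ in the other keys, with $L^2$-norm $O((\log n)^{-d})$. By Lemma A.1 it is at most $(\log n)^{-1/4}$ in absolute value w.o.p. The term $\beta=\alpha$ is treated as in Section 4.3. Property (P3) is Hoeffding's inequality.

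### 7.2. *The Fields*

Every field has the form
$$F_i=x_i+p_i(x)+\sum_v\beta_{iv}s_v(x),\qquad|\beta_{iv}|\le3.$$
When $x_{\mathsf Z}=z^v$, the last sum is exactly $\beta_{iv}$. When the clock holds part of a memory or of the probe, the sum is $o(1/M)$ by (P3).

For $i\in Y_a$ and for $i\in\mathsf Z$, respectively, let
$$p_i=1+\frac1{10M}\Big(\frac12-\operatorname{dist}(x_{\mathsf A},a)-f_a+\sigma_i\Big),\tag{13}$$
$$p_i=1+\frac1{10M}\Big(\sum_a\bar Y_a-\frac12\Big)+\frac1{M^3}\Big(\sum_az_i^{v(a)}[t_a]+\sigma_i\Big),\tag{14}$$
where dist is Hamming distance. For each remaining neuron, $p_i=\epsilon P_i$. The polynomial $P_i$ is defined below, and $\epsilon>0$ is so small that $p_i$ and all scaled thresholds lie in $[-1/2,1/2]$.

In each control state such a neuron can be given one of three instructions:

- *hold*, by $\beta_{iv}=0$;
- *reset* to $-1$, by $\beta_{iv}=-2$;
- *raise against $\omega$*, by $\beta_{iv}=1-\epsilon\omega$. This keeps a state $+1$, and turns a state $-1$ into $\operatorname{sgn}(P_i-\omega)$.

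To *evaluate* a neuron is to reset it and then raise it. Neurons hold unless otherwise instructed.

For the clock we always have $|p_i-1|\le1/2$, so $\beta_{iv}=-1\pm2$ forces any desired next state. An alarm is reset by $\beta_{iv}=-3$ whenever the key is that of the probe or of the memory. At other times the alarms may behave arbitrarily, which is harmless because they affect only the clock. Finally, any neuron whose current state is known can be made to output $\operatorname{sgn}(p_i-\omega)$, for $|\omega|\le2$, by taking $\beta_{iv}=-x_i-\omega$.

Each lane writes a list of at most $100K$ *targets*. They are divided among the lanes as follows.

| Lanes | Targets |
|---|---|
| First batch | Messengers |
| Second batch | Tag, key, and spare neurons |
| A loader | Comparators and offset register of its lane |
| Level 1 | Digit detectors, all level 0 comparators, buses of the batches |
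| Level $k+1$, $1\le k<h$ | Scratch of level $k$ |

There is room because $100KJ_1\ge n$ and $100KJ_{k+1}\ge(\log_2K+2)J_k$.

Consider a lane with comparators $c_1,\dots,c_K$ and targets $y_1,\dots,y_\ell$, and a memory $\alpha$ in group $g$. The intended value $y_r^\alpha$ of a target is its component of $u^\alpha$. There is one exception. A loader writes into the offset register, in binary, the number of comparators of the loaded lane, other than the $g$th, at which $u^\alpha$ equals $+1$.

Choose a polynomial $W_g$ of degree at most $d$ whose value at the *address* of each $\alpha$ in group $g$ is
$$\sum_{r\le\ell}4^{-r}y_r^\alpha+4^{-\ell-1}u^\alpha_{c_g}.$$
At level 0 the address is the state of the digit detectors in which exactly those of $\alpha$ are $+1$. Products of $d$ factors $[\,\cdot\,]$ then give $W_g$. At higher levels the address is the key, and (P1) gives $W_g$.

Each $P_i$ begins with an *own term*:

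| Neuron | Own term |
|---|---|
| Digit detector of $\mathcal C$ | $f_{\mathcal C}$ |
| Team detector $t_a$ | $f_a+\sigma_{t_a}$ |
| Comparator $c_g$ | $W_g-\sum_r4^{-r}y_r$ |
| Bus | $\sum_g[c_g]$ minus the offset (zero at level 0) |
| Messenger $i\in X_{a,r}$ | $U_i(x_{\mathsf B})$ |
| Any other | $0$ |

Here $U_i$ is chosen by (P1) to take the following values on team $a$. It is $-1$ if $u_i^\alpha=-1$, and it is $2+u_r^\alpha$ if $u_i^\alpha=+1$.

To the polynomial of a messenger we add $\frac12[b]$, where $b$ is the bus of the lane that writes it. For any other target we add a term $\Lambda[b]$ for each lane that writes it, in order of level. Here $\Lambda$ is one more than twice the maximum modulus of the terms already present. Raising against $\Lambda/2$ then copies $b$ into a reset target, provided that the buses added later are $-1$. Finally, for each neuron $i$ in the scratch of level $h$ we add $10K\sigma_i$.

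### 7.3. *Running a Lane*

Suppose that the address of $\alpha$, a member of group $g$, is present, and that the own term of the bus equals $[c_g]$. For $r=1,\dots,\ell$ do the following.

1. Reset $y_r$.
2. Evaluate $c_g$ against $4^{-r}$.
3. Evaluate the bus against $1/2$.
4. Copy the bus into $y_r$, and then reset the bus.

If the earlier targets are correct, the own term of $c_g$ in round $r$ is within $\frac23 4^{-r}$ of $4^{-r}(y_r^\alpha+1)$. Hence $y_r$ receives $y_r^\alpha$. After the last round the own term is $4^{-\ell-1}u^\alpha_{c_g}$, and we evaluate $c_g$ against zero to give it its component of the memory. The run takes $O(K)$ steps.

The run is correct under three side conditions:

- the buses added to the polynomials of its comparators and of its bus are $-1$;
- the later buses of its targets are $-1$;
- any term $10K\sigma_i$ that occurs is $o(1)$.

### 7.4. *The Trajectory*

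*Fixed points.* At a memory, (P2) and (P3) show that the parenthesis in (13) and the first parenthesis in (14) are at most $-\frac12+o(1)$. The alarms and the clock therefore hold, and so does every other neuron.

*Starting.* Take a probe of a memory $\alpha$ in team $a$. With probability $1-(1-\rho)^{|\mathsf A|}\to1$, its tag is some $a'\ne a$. By (13), the first step turns $Y_{a'}$ to all $+1$ and changes nothing else. By (14), the second step turns the clock to all $+1$, which is the initial control state, and changes nothing else.

*Identification.* Reset all buses and all level 0 comparators, and keep the alarms reset. Evaluate all detectors against $q^d/2$. By (P2) and (P3), exactly those of the classes containing $\alpha$ become $+1$. The last parenthesis in (14) is now $z_i^{v(a)}+o(1)$, and the rest of (14) is a known constant. So one step sends the clock to $z^{v(a)}$. From here on the instructions may depend on the team, and hence on the group.

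*Level 0.* Reset the key and run the first batch in parallel. The own term of a messenger is now the constant $U_i(-\mathbf 1)$, so raising against $U_i(-\mathbf 1)+1/4$ copies its bus. After this run the messengers agree with $u^\alpha$, and $10K\sigma_i=o(1)$ by (P3). Next run the second batch and all loaders in parallel. The key is now correct, and in every lane of positive level the own term of the bus equals $[c_g]$.

*Levels $1,\dots,h$.* Run these levels in turn, with the lanes of each level in parallel. The side conditions hold because a bus is $-1$, outside its own run, until it is written as a target. In particular, the loader buses of level $k$ are written only after level $k$ has finished. At the end, every neuron outside $\mathsf R$ agrees with $u^\alpha$.

*Stopping.* Three steps remain. In the first, reset the blocks $X_{a,r}$ of team $a$, and all of $\mathsf R$ except the clock.

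In the second, raise those blocks against 2, while the rest of $\mathsf R$ outside the clock is kept reset. The bus term of a messenger is at most $1/2$ and does not affect the outcome. Now $X_{a,r}$ agrees with $u^\alpha$ if $u_r^\alpha=+1$, and it is all $-1$ otherwise. By (P3),
$$\sigma_r=[u_r^\alpha]-1+o(1).$$

In the third step, raise the blocks against zero, which restores them to $u^\alpha$. At the same time each $r\in\mathsf R$, whose current state is known, outputs $\operatorname{sgn}(\sigma_r+\frac12)=u_r^\alpha$. A threshold that achieves this exists in each case:

- for scratch neurons, the other terms of $P_r$ lie in $[-K,K]$, so $-5K$ serves;
- for alarms and team detectors, the terms accompanying $\sigma_r$ are determined by the team up to $o(1)$, by (P2);
- for the clock, the other terms are constant, because the alarms and team detectors are reset.

The state is now $u^\alpha$, which is fixed. There were $h+2$ parallel runs, so the total time is at most $C_1K$. The error probability tends to zero uniformly in $\alpha$. This proves part 2 of Theorem 6.1. ■

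## 8. CONCLUSIONS

For probes with independent errors, exact recall in one step limits every network of degree $d$ to of the order of $n^d/\log n$ random memories. One correction of the outer-product algorithm reaches the sharp limit. With unrestricted weights and $\log n\le T\le n^{1/11}$ steps, the maximal capacity is of order $Tn^d$.

The order for $2\le T<\log n$ is not determined here, and the exponent $1/11$ has not been optimized. Linear growth must stop by $T$ of order $n$. Indeed, there are at most $2^{n^2D}$ networks (Baldi and Vershynin, 2019), so the argument of Section 6.2 bounds the capacity by $O(n^{d+1})$ for every $T$. We have not addressed the dependence on $T$ for symmetric networks, or for the uncorrected outer-product algorithm.

## APPENDIX A: POLYNOMIALS IN RANDOM SIGNS

Here we also allow $q=0$, for which $\mathbf P_u$ is uniform and $\kappa=1$.

**Lemma A.1.** *Let $G$ be a polynomial of degree at most $k$ in independent signs, each taking either value with probability at least $\rho$. With positive constants depending only on $k$ and $\rho$,*
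$$\|G\|_4\le C\|G\|_2,\qquad\mathbf P\{|G|>t\|G\|_2\}\le C\exp(-ct^{2/k}).$$
*If $\mathbf EG=0$, then $\mathbf P\{G\le-c_0\|G\|_2\}\ge c_0$.*

*Proof.* The first two bounds are standard consequences of hypercontractivity (O'Donnell, 2014, Chapter 10). The first bound and Hölder's inequality give $\mathbf E|G|=\Omega(\|G\|_2)$. If $\mathbf EG=0$, the negative part of $G$ has mean $\mathbf E|G|/2$, and the Paley–Zygmund inequality gives the last claim. ■

**Lemma A.2.** *Let a form $H$ have coefficient vector $\Psi y$, where $y$ is a vector of independent symmetric signs and $\|\Psi\|\le n^{-d/2}(\log n)^2$. Fix $A$ with $\|A\|\le2$. Then w.o.p. each of $\Delta(H)$, $|\langle H,A\rangle|$, and $\big|\|H\|-\|\Psi\|_F\big|$ is at most $n^{-0.45}$.*

*Proof.* If $\|g\|=O(1)$, Hoeffding's inequality gives
$$\mathbf P\{|\langle\Psi y,g\rangle|>n^{-0.45}/2\}\le\exp(-n^{d-0.95}).$$
This handles $\langle H,A\rangle$ and the single coefficients. For unit vectors $v$ and $w$, the bilinear form of one of the matrices defining $\Delta(H)$ equals $\langle\Psi y,g\rangle$, where $g_I=\sum_{S\subset I}v_Sw_{I\setminus S}$ and $\|g\|\le2^{d/2}$. The norm of the matrix is at most twice the maximum of this form over two $1/4$-nets. The nets have size $\exp(O(n^{d-1}))$, so a union bound applies.

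The last claim follows from the inequality
$$\mathbf P\big\{\big|\|\Psi y\|-\|\Psi\|_F\big|>t\big\}\le2\exp(-ct^2/\|\Psi\|^2)$$
of Rudelson and Vershynin (2013, Theorem 2.1). ■

**Lemma A.3.** *There is a constant $\chi>0$ with the following property. Let $H$ be flat, and let $A$ have degree at most $d$ and $\|A\|\le2$. Then $(H,A)$ is regular at a uniformly random $u$ with probability at least $1-e^{-n^\chi}$.*

*Proof.* Let $u$ be uniform and let $x$ be a probe of it. Fix $t\in[0,1]$, and put
$$\xi=tx+(1-t)qu,\qquad r=t+(1-t)q^2,\qquad\zeta_j=\xi_jx_j-r.$$
The triples $(\xi_j,x_j,\zeta_j)$ are independent, bounded, and centered. Expanding gives
$$\sum_j\partial_jH(\xi)\,\partial_jA(x)=\sum_{C,Z,S,S'}|C|\,r^{|C|-1}\,h_{C\cup Z\cup S}\;a_{C\cup Z\cup S'}\;\xi_S\,x_{S'}\,\zeta_Z,$$
where $a_I$ are the coefficients of $A$, the four sets are disjoint, and $C\ne\emptyset$.

The terms with $|C|=d$ have $Z=S=S'=\emptyset$, and they sum to $d\,r^{d-1}\langle H,A\rangle$. The other terms are centered. Monomials with different supports $S\cup S'\cup Z$ are orthogonal, and each support carries $O(1)$ monomials. For fixed $Z$, $S'$, and size $|C|<d$, flatness gives
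$$\sum_S\Big(\sum_Ch_{C\cup Z\cup S}\,a_{C\cup Z\cup S'}\Big)^2\le n^{-4/5}\sum_Ca_{C\cup Z\cup S'}^2 .$$
Summing over $Z$, $S'$, and $|C|$ bounds the variance by $O(n^{-4/5})$. Since $(1-q^2)\int_0^1d\,r^{d-1}\,dt=\kappa$, it follows that
$$\|\Gamma_HA-\kappa\langle H,A\rangle\|_2=O(n^{-2/5}).$$

Next, $V_j$ and $\partial_jH$ have $L^2$-norm at most $(\sum_{I\ni j}h_I^2)^{1/2}\le n^{-2/5}$. Also $\|A^{(k)}\|_2=\|A^{(k)}\|$, and
$$\Big\|\sum_j(\partial_jA)^2\Big\|_2\le\sum_j\|\partial_jA\|_4^2=O(1).$$
All these quantities are polynomials of bounded degree in the independent signs $u_j$ and $u_jx_j$. By Lemma A.1, (3) and (4) fail with joint probability at most $e^{-2n^\chi}$ for some $\chi>0$. Markov's inequality completes the proof. ■

**Lemma A.4.** *Let $Q,R,V_1,\dots,V_n$ be functions on $\mathbb B^n$ bounded by a fixed power of $n$, and put $\Gamma=\sum_jV_j\partial_j$. Suppose that $\mathbf E[Qf]=\mathbf E\,\Gamma f$ for all $f$. Suppose also that, outside an event of probability $O(e^{-n^\chi})$, each of*
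$$|\Gamma Q-1|,\qquad|\Gamma R|,\qquad\max_j|\partial_jQ|,\qquad\sum_j|V_j|\big((\partial_jQ)^2+(\partial_jR)^2\big)$$
*is at most $n^{-1/5}$. Let $Y=\psi(R)$, where either*

(a) *$\psi:\mathbb R\to[1,2]$ is fixed and has two bounded continuous derivatives; or*

(b) *$\psi(r)=1+r^{2p}$ for an integer $p=O(\log n)$, and $\max_j|\partial_jR|\le n^{-1/5}$ outside the same event.*

*Put $M_l=\mathbf E[Q^lY]/\mathbf EY$ and $\mu_{2k}=(2k-1)!!$. Then, for $2\le2k\le(\log n)^2$,*
$$M_{2k}=(1+O(n^{-1/6}))\,\mu_{2k},\qquad M_{2k-1}=O(n^{-1/6}\mu_{2k}).$$
*Moreover, $\mathbf P\{|Q|\ge t\}=O(e^{-t^2/2})$ for $0\le t\le\log n$.*

*Proof.* Take $f=Q^l\psi(R)$ with $l<(\log n)^2$. Reversing $x_j$ changes $(Q,R)$ by $-2x_j(\partial_jQ,\partial_jR)$. Outside the exceptional event, the first and second derivatives of $(a,b)\mapsto a^l\psi(b)$ along this segment are $O((\log n)^4(1+|Q|^l)Y)$. Taylor's formula therefore gives
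$$\Gamma f=lQ^{l-1}Y+O\big(\epsilon(1+|Q|^l)Y\big),\qquad\epsilon=n^{-1/5}(\log n)^4 .$$
The exceptional event contributes at most $\exp(O((\log n)^3)-n^\chi)$ to the expectation. Hence
$$M_{l+1}=lM_{l-1}+O\big(\epsilon\,(1+\mathbf E[|Q|^lY]/\mathbf EY)\big),$$
where the first term is absent for $l=0$.

For odd $l$, use $|Q|^l\le1+Q^{l+1}$. Induction from $M_0=1$ gives $M_{2k}=(1+O(k\epsilon))\mu_{2k}$. For even $l$ the error term is then $O(\epsilon\mu_l)$, and induction gives $M_{2k-1}=O(k\epsilon\mu_{2k})$.

For the tail bound, take $\psi=1$ and $k=\lfloor t^2/2\rfloor$, and apply Markov's inequality with $\mu_{2k}=O((2k/e)^k)$. ■
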